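# Learning Preferences with Correlated Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farias and Li (2019) bound the error of recovering each slice of a low slice rank tensor when all noise entries are independent. We remove independence between slices, along with their penalty for unbalanced noise. Every user-item pair may have its own unknown noise covariance across slices. A polynomial-time estimator nevertheless matches a regularized generalized least squares oracle on every slice, up to a constant factor and a second-order term. We prove a corresponding lower bound around individual tensors. At constant noise level and learning rate we also determine the minimax rate,
$$\frac{r^2}{m^2}+\frac{r}{m\max\{n/\rho,\sqrt d\}},$$
where $\rho$ measures the correlation of the noise and $d$ the diversity of the slices.

## A. Survey of guarantees for slice recovery

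Table 1 lists the noise models under which slice recovery and its close relatives have been analyzed.

| Articles | Noise across slices | Guarantee |
|---|---|---|
| Farias and Li (2019) | Independent | Bound (1), for every slice |
| Zhang and Xia (2018), Agterberg (2026) | Independent, equal variances | Minimax rates for the tensor or its subspaces |
| Zhang et al. (2022), Zhou and Chen (2023) | Independent, unequal variances | Subspace error |
| Chen and Fan (2023), He et al. (2024) | Weakly dependent | Asymptotics at fixed rank |
| This paper | Arbitrarily dependent, varying by user and item | Oracle inequality for every slice, with lower bounds |

Table 1: Noise models and guarantees.

The data are $X=M+\epsilon\in\mathbb R^{m\times m\times n}$, where $X^k_{ij}$ records an interaction of type $k$ between user $i$ and item $j$. The slices $M^1,\dots,M^n$ share an $r$-dimensional column space and an $r$-dimensional row space. The loss is
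$$\mathrm{SMSE}(\hat M)=\max_k m^{-2}\,\mathsf E\|\hat M^k-M^k\|_F^2 .$$

The slice learning algorithm of Farias and Li projects each slice onto the leading singular spaces of the two unfoldings of $X$. For independent noise entries with sixth moments at most $K^6$, their Theorems 1 and 2 give
$$\mathrm{SMSE}\le C\left[\frac{K^2r^2}{m^2}+\frac{K^2(K^4+1)r^2}{\gamma^2mn}+\frac{(K^2+1)r^2\delta^2}{\gamma^2m^3n^2}\right].\tag{1}$$
Here $\gamma$ is the learning rate defined below, and $\delta$ measures how unevenly the variance is spread over rows and columns.

Independence between slices is a strong assumption for such data, since a user who happens to download a song is also likely to play it. Section E.3 of their e-companion examines correlated noise by simulation and gives no guarantee. Pantazis et al. (2022) study the effect of similar correlation on joint embeddings of networks.

Weighting by an inverse noise covariance is an old remedy. Breitung and Tenhofen (2011) and Choi (2012) develop it for factor models. He et al. (2024) whiten the rows and columns of a matrix factor model, assuming a sparse separable covariance and mixing across slices. Leeb and Romanov (2021) and Gavish et al. (2022) analyze whitening in spiked models, the latter with pure-noise samples. We have no pure-noise samples and no model for the covariances, and each of the $m^2$ covariance matrices generates only one observation. We know of no earlier oracle inequality or minimax rate in this setting.

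We borrow the two-stage form of the estimator from Farias and Li, and cross-fitting from semiparametric estimation (Chernozhukov et al. 2018). Our analysis tracks the effect of adding one sample to a ridge problem, in the spirit of Azoury and Warmuth (2001) and Mourtada and Rosasco (2022).

## B. Algorithm and guarantees

Throughout, $C$ and $c$ are positive universal constants, $\|\cdot\|$ is the Euclidean or operator norm, and $A^+$ is the pseudoinverse.

We write $X_{ij}\in\mathbb R^n$ for the vector $(X^k_{ij})_k$, and $X_{\cdot j}$ for the $m\times n$ matrix with rows $X_{ij}^\top$. The first unfolding is $X_{(1)}=[X_{\cdot1},\dots,X_{\cdot m}]$. Its $i$th row is $X_i\in\mathbb R^{mn}$, and its rows in a set $S$ form $X_S$. The second unfolding is the first unfolding of the tensor with transposed slices. A vector $b\in\mathbb R^{mn}$ has blocks $b_j\in\mathbb R^n$, one per item.

**Model.** We make two assumptions.

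1. The entries of $M$ lie in $[-1,1]$. Both unfoldings have rank $r$, and their $r$th singular values are at least $\sigma$, where $\sigma^2=\gamma m^2n/r$. This forces $\gamma\le1$.
2. The vectors $\epsilon_{ij}\in\mathbb R^n$ are independent and centered, and $\mathsf E(\epsilon^k_{ij})^6\le K^6$.

The coordinates of $\epsilon_{ij}$ may depend on one another in any way. We denote its covariance by $\Sigma_{ij}$.

Put $\zeta_{ij}=\|\epsilon_{ij}\|^2/(nK^2)$, and fix $\tau\in[1,m]$ such that
$$\mathsf E\left[\zeta_{ij}^2\,\mathbf 1\{\zeta_{ij}>\tau\}\right]\le\tau^2/m\quad\text{for all }i,j.\tag{2}$$
This adds no assumption: $\mathsf E\zeta_{ij}^3\le1$, so $\tau=m^{1/3}$ always works. The following values may be used whenever they are smaller.

- If $|\epsilon^k_{ij}|\le K$, take $\tau=1$.
- For Gaussian noise, $\mathsf Ee^{\zeta_{ij}/4}\le\sqrt2$, so take $\tau=C\log(2m)$.
- For independent entries, take $\tau=2+2\sqrt{m/n}$. Indeed $\mathrm{Var}(\zeta_{ij})\le1/n$, and $\zeta_{ij}\le2(\zeta_{ij}-\mathsf E\zeta_{ij})$ when $\zeta_{ij}>2$.

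With $C_0\ge16$ the universal constant of Lemma 3, set
$$\alpha=\frac{r}{\gamma m}=\frac{mn}{\sigma^2},\qquad\theta=K^2\alpha,\qquad\mu=C_0mnK^2,\qquad\lambda=(\alpha+\theta)\mu+\tau nK^2 .$$

**Algorithm.**

1. *Split.* Draw $p$ uniformly from $[1/3,2/3]$. Put each user in $S$ independently with probability $p$, and let $T$ be the remaining users.

2. *Learn weights.* For $y\in\mathbb R^m$ and a set of users $A$, minimize
$$\sum_{i\in A}\Big[\theta(y_i-X_i^\top b)^2+\sum_{j=1}^m(X_{ij}^\top b_j-X_i^\top c_j)^2\Big]+\lambda\|b\|^2+\mu\sum_{j=1}^m\|c_j\|^2\tag{3}$$
over $b,c_1,\dots,c_m\in\mathbb R^{mn}$. The minimizing $b$, denoted $b_A(y)$, is linear in $y$. Define the $m\times m$ matrix $L$ by $(Ly)_T=X_Tb_S(y)$ and $(Ly)_S=X_Sb_T(y)$.

3. *Form a projection.* For $A\in\{S,T\}$, let $P_A$ project onto the leading $\min\{r,|A|\}$ left singular vectors of $X_A$. Let $P=\mathrm{diag}(P_S,P_T)$ and $Q=I-P$. Set
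$$\Pi_1=\begin{cases}(I-QL)^{-1}P&\text{if }\sigma_{r+1}^2(X_{(1)})\le\mu/4,\\ P&\text{otherwise.}\end{cases}$$

4. *Project.* Obtain $\Pi_2$ in the same way from the transposed slices, and return $\hat M^k=\Pi_1X^k\Pi_2^\top$.

The inverse exists by Lemma 2. The algorithm uses only singular value decompositions and linear systems of polynomial size. Section E removes the need to know $\gamma$.

The first term in (3) asks $b$ to reproduce $y$. In the second, $c_j$ cancels the signal, so what remains measures the noise admitted by the weights on item $j$.

**Main guarantee.** An oracle knowing $M$ and the covariances could choose $b$ with $M_{(1)}b=y$ and estimate $y$ by $X_{(1)}b$. Its expected squared error would be $\sum_jb_j^\top\Gamma_jb_j$, where $\Gamma_j=\sum_i\Sigma_{ij}$. With a ridge term added, the best value for $y$ in the column space is
$$\min_{M_{(1)}b=y}\sum_jb_j^\top(\Gamma_j+\lambda I)b_j=y^\top J_1^+y,\qquad J_1=\sum_jM_{\cdot j}(\Gamma_j+\lambda I)^{-1}M_{\cdot j}^\top.\tag{4}$$
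Let $R_1^k=m^{-2}\,\mathrm{tr}(M^{k\top}J_1^+M^k)$. Define $J_2$ and $R_2^k$ likewise from the transposed slices.

**Theorem 1.** *Under assumptions 1 and 2, every slice satisfies*
$$\frac1{m^2}\mathsf E\|\hat M^k-M^k\|_F^2\le C\,(R_1^k+R_2^k+\eta),\qquad\eta=\theta(\alpha+\theta)=\frac{K^2(1+K^2)r^2}{\gamma^2m^2}.$$

Two parameters give explicit rates. Let $\rho\in[1,n]$ satisfy $\|\Sigma_{ij}\|\le\rho K^2$ for all $i,j$. Independent noise has $\rho=1$, and $\rho=n$ is no restriction. Say that $M$ has *diversity at least $d$* if
$$\sum_j\|M_{\cdot j}\|^2\le m^2n/d$$
and the same holds after transposing the slices. The value $d=1$ is always valid, and $d$ cannot exceed $\min\{r,n\}/\gamma$.

**Corollary 1.** *(a) The estimator satisfies $\mathrm{SMSE}\le C(\theta\rho/n+\theta\tau/m+\eta)$. For independent entries and $\tau\le2+2\sqrt{m/n}$, this gives*
$$\mathrm{SMSE}\le C\left[\frac{K^2r}{\gamma mn}+\frac{K^2(1+K^2)r^2}{\gamma^2m^2}\right].\tag{5}$$

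*(b) Suppose $M$ has diversity at least $d$. To estimate slice $k$, append $n$ copies of $X^k$ to the data. Run the algorithm with learning rate $\gamma/2$ and a value of $\tau$ satisfying (2) for the enlarged tensor. Then*
$$\mathrm{SMSE}\le C\left[\frac{\theta}{\max\{n/\rho,\sqrt d\}}+\frac{\theta\tau}m+\eta\right].$$

Neither version is given $\rho$ or $d$.

**Optimality.** The first lower bound concerns a single tensor. Let $\mathcal N(M)$ consist of the tensors with entries in $[-1,1]$ whose slices are $(GM^l)_l$ or $(M^lG^\top)_l$, where $\|G-I\|^2\le\theta/8$. For a set $\mathcal C$ of covariance matrices, let $R^k(\mathcal C)$ be the supremum of $R_1^k+R_2^k$ at $M$ over all choices of $\Sigma_{ij}\in\mathcal C$.

**Proposition 1.** *Let $M$ have entries in $[-1/2,1/2]$ and satisfy assumption 1 with $4\gamma$ in place of $\gamma$. Suppose $\theta\log(3mn)\le1$. Let $\mathcal C$ be a compact convex set of covariance matrices with diagonal entries at most $K^2/3$, containing some $\Sigma_0\succeq(\lambda/m)I$.*

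*Consider the worst-case mean squared error on slice $k$, over $\mathcal N(M)$ and over Gaussian noise with all $\Sigma_{ij}\in\mathcal C$. It is at least $cR^k(\mathcal C)$ for every estimator, even one given the covariances. It is at most $C(R^k(\mathcal C)+\eta)$ for ours.*

The set $\mathcal C$ may be a single matrix. It may also consist of all covariances with the stated diagonal bound. In that case $\Sigma_0$ exists once $n(r+\log m)/m$ is small enough in terms of $K$ and $\gamma$.

The second lower bound has no such restriction on the dimensions.

**Proposition 2.** *There is a universal $\gamma_0>0$ with the following property. Let $r\le m$, $1\le\rho\le n$ and $1\le d\le\min\{r,n\}$. Consider all instances of the model with $\gamma=\gamma_0$, $|\epsilon^k_{ij}|\le K=1$, $\|\Sigma_{ij}\|\le\rho$ and diversity at least $d$. Up to universal constant factors, the minimax SMSE is*
$$\frac{r^2}{m^2}+\frac{r}{m\max\{n/\rho,\sqrt d\}}.$$

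Side information therefore helps under completely arbitrary dependence, by the square root of the diversity. For $d=r\le n$, the single-slice rate $r/m$ falls to $\sqrt r/m+r^2/m^2$.

## C. Proofs of Propositions 1 and 2

Both lower bounds use Assouad's method (Tsybakov 2009), in a form that lets us discard a few hypotheses. We also use the fact that an $a\times b$ matrix $W$ with independent centered entries in $[-2,2]$ has $\mathsf E\|W\|^2\le C(a+b)$ (Vershynin 2018, Theorem 4.4.5).

**Lemma 1.** *Let instances be indexed by sign vectors $\omega$, with $M^k_\omega=A_0+\sum_{t\ge1}\omega_tA_t$. Suppose the $A_t$, $t\ge1$, are mutually orthogonal in the Frobenius inner product, and that flipping one sign changes the law of the data by at most $1/2$ in total variation. For any estimator, every set containing at least $15/16$ of the sign vectors contains an $\omega$ with*
$$\mathsf E_\omega\|\hat M^k-M^k_\omega\|_F^2\ge\tfrac14\sum_{t\ge1}\|A_t\|_F^2 .$$

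*Proof of Lemma 1.* Let $W=\sum_{t\ge1}\|A_t\|_F^2$. After projecting the estimate onto the convex hull of the hypotheses, its loss is $\sum_t\|A_t\|_F^2(\hat\omega_t-\omega_t)^2\le4W$. Since $(x-1)^2+(x+1)^2\ge2$, pairing neighboring sign vectors shows that the average risk is at least $W/2$. The discarded vectors contribute at most $W/4$. ■

*Proof of Proposition 1.* For the lower bound, fix covariances attaining $R^k(\mathcal C)$, and assume by symmetry that $R_1^k\ge R_2^k$. Give every user the following noise covariance on item $j$:
$$\Sigma_j=\tfrac12(\Gamma_j/m+\Sigma_0)\in\mathcal C.$$
Let $U$ be an orthonormal basis of the column space, and put $\mathcal I=\sum_jU^\top M_{\cdot j}\Sigma_j^{-1}M_{\cdot j}^\top U$. Since $(\Gamma_j+\lambda I)/(2m)\preceq\Sigma_j\preceq nK^2I$,
$$(m/\theta)I\preceq\mathcal I\preceq2m\,U^\top J_1U .$$
Choose an orthogonal matrix $O$ such that, for $B=O\mathcal I^{-1/2}U^\top$, the rows of $BM^k$ are orthogonal. For $\Omega\in\{\pm1\}^{m\times r}$, take the slices $(I+\kappa\Omega B)M^l$, where $\kappa$ is a small constant.

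Flipping one sign gives Kullback-Leibler divergence $2\kappa^2$, and hence total variation at most $\kappa$. The sum in Lemma 1 is
$$\kappa^2m\|BM^k\|_F^2\ge\kappa^2m^2R_1^k/2 .$$
Because $\|B\|^2\le\theta/m$, we have $\|\kappa\Omega B\|^2\le\theta/8$ with probability at least $31/32$. Each entry of the tensor moves by a Rademacher sum of variance at most $\kappa^2\theta$. By Hoeffding's inequality, some entry moves by more than $1/2$ with probability at most $2m^2n\exp(-1/(8\kappa^2\theta))\le1/32$. Thus at least $15/16$ of the hypotheses lie in $\mathcal N(M)$, and Lemma 1 applies.

For the upper bound, every tensor in $\mathcal N(M)$ satisfies assumption 1, and the Gaussian noise satisfies assumption 2. By Theorem 1 and symmetry, it suffices to show that replacing each $M^l$ by $GM^l$ increases $R_1^k+R_2^k$ by at most a constant factor.

By (4), $R_1^k$ is unchanged. For $v\in\mathbb R^m$, let $Y=[M^1v,\dots,M^nv]$, with rows $Y_i$. Then $v^\top J_2v=\|Y\|_\circ^2$, where
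$$\|Y\|_\circ^2=\sum_iY_i^\top\Big(\sum_j\Sigma_{ij}+\lambda I\Big)^{-1}Y_i,\qquad\frac{\theta}{2\lambda}\|Y\|_F^2\le\|Y\|_\circ^2\le\frac1\lambda\|Y\|_F^2 .$$
Hence $\|(G-I)Y\|_\circ\le\|Y\|_\circ/2$. The new $J_2$ has the same range and is at least $J_2/4$. So $R_2^k$ grows by a factor of at most $4\|G\|^2\le8$. ■

*Proof of Proposition 2.* The upper bound is Corollary 1(b) with $\tau=1$. For the lower bound, put
$$\nu=\max\{n/\rho,\sqrt d\},\qquad q=\lfloor\sqrt d\rfloor,\qquad s=\lceil r/q\rceil.$$
Then $q\le s\le2r/q$, and either $s=r$ or $r-s\ge r/3$. We first prove the bound $cr/(m\nu)$.

*The tensors.* Divide $[m]$ into $r$ groups with sizes between $m/(2r)$ and $2m/r$. Let $a(j)$ be the group of $j$, and let $V\in\{0,1\}^{m\times r}$ be the membership matrix. Define $Z_0\in\mathbb R^{m\times r}$ by
$$(Z_0)_{it}=\cos\big(\pi(a(i)-\tfrac12)(t-1)/r\big).$$
By orthogonality of the discrete cosine basis, $Z_0$ has the same range as $V$, and its squared singular values lie in $[m/4,2m]$.

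For $\Omega\in\{\pm1\}^{m\times s}$, let $Z=Z_0+h[\Omega,0]$, where $h^2=c_1r/(m\nu)$ and $c_1$ is small. For at least $31/32$ of the matrices $\Omega$, the singular values of $Z$ lie in $[\sqrt m/4,2\sqrt m]$. Call these matrices typical.

For $l<n$, let the permutation $\pi_l$ shift $\{1,\dots,s\}$ cyclically by $l\bmod q$, and shift $\{s+1,\dots,r\}$ cyclically by $l$. Let $\pi_n(a)=1+((a-1)\bmod s)$. With signs $\chi^l_a$ and a small constant $\kappa\le1/2$, define
$$M^l_{ij}=\kappa\,\chi^l_{a(j)}Z_{i,\pi_l(a(j))}.$$
At least $n/2$ of the maps $\pi_l$ are permutations; when $n=1$, $\pi_1$ is the identity. For typical $\Omega$, both unfoldings therefore have rank $r$, with squared $r$th singular value at least $\kappa^2m^2n/(64r)$. Set $\gamma_0=\kappa^2/64$.

*Diversity.* For typical $\Omega$, $\|M_{\cdot j}\|^2$ is at most $4\kappa^2m$ times the largest multiplicity in the list $(\pi_l(a(j)))_l$. This multiplicity is at most $3n/q$ for items with $a(j)\le s$, of which there are at most $4m/q$. It is at most $5n/d$ for the others. Hence $\sum_j\|M_{\cdot j}\|^2\le C\kappa^2m^2n/d$.

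For the transposed condition, draw the signs $\chi$ independently. The matrix $(M^l_{ij})_{j,l}$ is $\kappa V$ times an $r\times n$ matrix with independent centered entries in $[-2,2]$. The expected sum of its squared norms over $i$ is therefore at most
$$C\kappa^2m^2(r+n)/r\le2C\kappa^2m^2n/d .$$
For small $\kappa$, Markov's inequality and averaging give fixed signs $\chi$ for which at least $15/16$ of the tensors belong to the class.

*The noise.* Let $\xi$ have density $\cos^2(\pi x/2)$ on $[-1,1]$. The derivative of the square root of this density has squared $L^2$ norm $\pi^2/4$. A shift by $t$ therefore has squared Hellinger distance at most $\pi^2t^2/4$.

Partition the slices $l<n$ into at most $n/\lfloor\rho\rfloor+q\le3\nu$ blocks, each of size at most $\rho$ and contained in one residue class modulo $q$. For $a(j)\le s$ and $l<n$, set
$$\epsilon^l_{ij}=\chi^l_{a(j)}\,\xi_{i,j,\mathrm{block}(l)},$$
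using independent copies of $\xi$. All other noise entries are further independent copies. Then $\|\Sigma_{ij}\|\le\rho$.

For these items, observations within a block agree up to known signs. A sign $\Omega_{it}$ affects one item group per block, and at most $q$ groups in slice $n$. Flipping it thus shifts at most $8m\nu/r$ independent variables, each by at most $h$. For small $c_1$, the total variation is at most $1/2$. Each entry of slice $n$ depends on exactly one sign, so Lemma 1 gives $\mathrm{SMSE}\ge\kappa^2h^2/4$.

*The term $r^2/m^2$.* Take $Z=Z_0$ and independent noise with the same density. With $\kappa$ small, choose $\chi$ so that the diversity is at least $4d$. Add $h'V\Omega'V^\top$ to slice $n$, where $\Omega'\in\{\pm1\}^{r\times r}$ and $h'=c_2r/m$.

This perturbation stays within the row and column spaces. It changes each matrix in the definition of diversity by at most $h'\sqrt m$ in norm. For at least $15/16$ of the signs, its own norm is at most $Cc_2\sqrt r\le Cc_2m/\sqrt r$. For small $c_2$, these tensors remain in the class. One sign shifts at most $4m^2/r^2$ observations by $2h'$, so Lemma 1 gives $\mathrm{SMSE}\ge h'^2/4$. ■

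## D. Proofs of Theorem 1 and Corollary 1

Step 1 shows that $\Pi_1$ nearly fixes the columns of every slice. Step 2 shows that the two projections together pass little noise.

In these steps, $X$, $M$ and $\epsilon$ without a superscript denote first unfoldings. Let $U$ be an orthonormal basis of the column space, with rows $u_i$. We will repeatedly use
$$\|u_i\|^2\le\|M_i\|^2/\sigma^2\le\alpha,\qquad1\le r\le\alpha m,\qquad\mathsf E(\epsilon_i^\top v)^2\le nK^2\|v\|^2\ \text{ for fixed }v.\tag{6}$$
The sets $S$ and $T$ have the same law, so their roles can be exchanged.

### D.1. Step 1: Learning the Column and Row Projections

**Lemma 2.** *We have $\Pi_1=AP$ for a matrix $A$ with $\|A\|\le2$. For every fixed $y$ in the column space of $M$,*
$$\mathsf E\|\Pi_1y-y\|^2\le C\left(y^\top J_1^+y+\alpha\theta\|y\|^2\right).$$

The proof needs three lemmas. The first controls the norm of the noise without any independence between slices.

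**Lemma 3.** *Let $\beta=(\|\epsilon\|^2/\mu)\mathbf 1\{\|\epsilon\|^2>\mu/4\}$. For a sufficiently large universal $C_0$,*
$$\mathsf E\|\epsilon^k\|^4\le C(mK^2)^2,\qquad\mathsf E\|\epsilon\|^4\le C\mu^2,\qquad\mathsf E\beta\le C/m .$$

*Proof of Lemma 3.* Latała (2005) shows that a matrix $W$ with independent centered entries satisfies
$$\mathsf E\|W\|\le C\Big[\max_i\Big(\sum_j\mathsf EW_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathsf EW_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathsf EW_{ij}^4\Big)^{1/4}\Big].$$
Each slice has independent entries. So $Z_k=\|\epsilon^k\|$ has mean at most $C_1K\sqrt m$, for some $C_1\ge1$.

Theorem 2 of Boucheron et al. (2005) gives $\mathsf E(Z-\mathsf EZ)_+^6\le C\,\mathsf E(V^+)^3$ for a function $Z$ of independent variables. Here $V^+=\sum_t\mathsf E'(Z-Z_t')_+^2$, where $Z'_t$ is obtained by resampling variable $t$ and $\mathsf E'$ averages over the resampling. If $u,v$ are leading singular vectors of $\epsilon^k$, then
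$$V^+\le\sum_{i,j}u_i^2v_j^2\big((\epsilon_{ij}^k)^2+K^2\big)\le\max_{i,j}(\epsilon_{ij}^k)^2+K^2 .$$
Thus $Y_k=(Z_k-\mathsf EZ_k)_+$ satisfies $\mathsf EY_k^6\le CK^6m^2$. This gives the first claim. The second follows from $\|\epsilon\|^2\le\sum_kZ_k^2$.

For the third, let $Y=2\sum_kY_k^2/(mnK^2)$. Then $\|\epsilon\|^2\le mnK^2(2C_1^2+Y)$, and $\mathsf EY^3\le C/m$ by convexity. Take $C_0=16C_1^2$. If $\beta>0$, then $Y>2C_1^2$, and hence $\beta\le Y\le Y^3$. ■

The next lemma describes how well the users in $S$ represent those in $T$. For $i\in T$, let $w_i$ be the least-norm solution of $U_S^\top w=u_i$. Put $\|w_i\|=\infty$ if there is no solution.

**Lemma 4.** *Let $H=\sum_{i\in T}\min\{\|w_i\|^2,1\}$. Then*
$$\mathsf EH\le4r,\qquad\mathsf E\sum_{i\in T}\|w_i\|^6\mathbf 1\{\|w_i\|\le1\}\le C\alpha^5m^3 .$$

*Proof of Lemma 4.* For $i\in A$, let $\ell_i(A)=u_i^\top(U_A^\top U_A)^+u_i$. These leverages sum to at most $r$. For $i\in T$, we have $\ell_i(S\cup\{i\})=\|w_i\|^2/(1+\|w_i\|^2)$, read as $1$ when $\|w_i\|=\infty$. Given $p$,
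$$\mathsf E\sum_{i\in T}\ell_i(S\cup\{i\})=\frac{1-p}p\,\mathsf E\sum_{i\in S}\ell_i(S)\le2r .$$
This proves the first claim. If $\alpha^2m\ge1$, it also proves the second, since then $r\le\alpha m\le\alpha^5m^3$.

Suppose $\alpha^2m<1$, so that $r<1/\alpha$. The matrix Chernoff bound (Tropp 2012) applies to a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $\alpha$, with total mean $pI$. It says that the smallest eigenvalue is below $p/2$ with probability at most $re^{-p/(8\alpha)}$. Hence $U_S^\top U_S\succeq I/6$, except with probability at most $re^{-1/(24\alpha)}\le C\alpha^3$. When this holds, every $\|w_i\|^2\le6\alpha$. The expectation is therefore at most $Cm\alpha^3\le C\alpha^5m^3$. ■

The third lemma is the main estimate. It shows that weights learned on $S$ admit little noise on $T$, although the two groups have different covariances.

**Lemma 5.** *Fix $y$ in the column space of $M$. Let $b=b_S(y)$ and $g=Mb-y$. Then*
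$$\mathsf E\|\epsilon_Tb\|^2+\theta\,\mathsf E\|g\|^2\le C\left(y^\top J_1^+y+\alpha\theta\|y\|^2\right).$$

*Proof of Lemma 5.* Let $F_A$ be the minimum of (3), let $F=F_{[m]}$, and let $(b,c_1,\dots,c_m)$ be the minimizer for $S$. The value $F_A$ is increasing in $A$. Evaluating (3) at zero shows that
$$\lambda\|b\|^2+\mu\sum_j\|c_j\|^2\le F_S\le\min\{F,\theta\|y_S\|^2\}.\tag{7}$$

*The full objective.* Let $b^*$ attain (4), and put $c_j^*=M^+M_{\cdot j}b_j^*$. Then $Mc_j^*=M_{\cdot j}b_j^*$ and $\|c_j^*\|^2\le\alpha\|b_j^*\|^2$. At this point the signal cancels in every term of (3). By (6),
$$\mathsf EF\le2\sum_jb_j^{*\top}\Gamma_jb_j^*+(\theta\mu+3\alpha\mu+\lambda)\|b^*\|^2\le4\,y^\top J_1^+y.\tag{8}$$

*Adding one user.* For $i\in T$, let $\Delta_i=F_{S\cup\{i\}}-F_S$. Fix the data, and let $\varphi(p)$ be the mean of $F_S$ given $p$. Differentiating this polynomial, as in Russo (1981), gives $\mathsf E[\sum_{i\in T}\Delta_i\mid p,X]=(1-p)\varphi'(p)$. Since $\varphi$ is increasing and lies in $[0,F]$, averaging over $p$ and the data yields
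$$\mathsf E\sum_{i\in T}\Delta_i\le2\,\mathsf EF.\tag{9}$$

We now bound $\Delta_i$ from below. Let $X_{Sj}$ denote the rows of $X_{\cdot j}$ in $S$. Moving from the minimizer by $(b',c')$ raises the objective on $S$ by at least $\sum_jq_j$, where
$$q_j=\|X_{Sj}b_j'-X_Sc_j'\|^2+\lambda\|b_j'\|^2+\mu\|c_j'\|^2 .$$
We combine this with the following elementary fact, for $q,\kappa\ge0$:
$$f^2\le\kappa q\quad\Longrightarrow\quad q+(e+f)^2\ge e^2/(1+\kappa).\tag{10}$$
Write $\mathsf E_i$ for expectation over row $i$, given $S$ and the rows in $S$.

*The bias.* Keep only the first term of user $i$'s loss. By (10),
$$\Delta_i\ge\frac{\theta(y_i-X_i^\top b)^2}{1+\theta\|X_i\|^2/\lambda}.$$
The denominator has mean at most $2$, because $\mathsf E\|X_i\|^2\le mn(1+K^2)$. Cauchy-Schwarz gives $\mathsf E_i\Delta_i\ge\theta g_i^2/2$. Hence $\theta\,\mathsf E\|g_T\|^2\le4\,\mathsf EF$ by (9).

On $S$, we use (7) and $\lambda\ge\theta\mu$:
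$$\theta\|g_S\|^2\le2\theta\|X_Sb-y_S\|^2+2\theta\|\epsilon\|^2\|b\|^2\le2F_S\Big(1+\frac{\|\epsilon\|^2}\mu\Big)\le3F+2\beta\theta\|y\|^2 .$$
The bound on $\theta\,\mathsf E\|g\|^2$ now follows from (8), Lemma 3 and $1/m\le\alpha$.

*The variance on regular pairs.* Put $v_{ij}=b_j^\top\Sigma_{ij}b_j$, so that $\mathsf E_i(\epsilon_i^\top b)^2=\sum_jv_{ij}$. When $\|w_i\|\le1$, let $a_i=\epsilon_S^\top w_i$, with blocks $a_{ij}$. Call $(i,j)\in T\times[m]$ *regular* if
$$\|w_i\|\le1,\qquad\|a_i\|^2\le\mu,\qquad\|a_{ij}\|^2\le\lambda .$$
Regularity depends only on $S$ and the rows in $S$.

For a regular pair, $M_i=M_S^\top w_i$, so $X_i=X_S^\top w_i+\epsilon_i-a_i$. Therefore
$$X_{ij}^\top b_j'-X_i^\top c_j'=w_i^\top(X_{Sj}b_j'-X_Sc_j')+(\epsilon_{ij}-a_{ij})^\top b_j'-(\epsilon_i-a_i)^\top c_j' .$$
By Cauchy-Schwarz, the square of this quantity is at most $(D_j-1)q_j$, where
$$D_j=6+2\|\epsilon_{ij}\|^2/\lambda+2\|\epsilon_i\|^2/\mu .$$
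Let $e_j=X_{ij}^\top b_j-X_i^\top c_j$. Applying (10) to each item gives
$$\Delta_i\ge\sum_{j:\,(i,j)\text{ regular}}e_j^2/D_j.\tag{11}$$

Put $\xi_j=\epsilon_{ij}^\top b_j$. The random part of $e_j$ is $\xi_j-\epsilon_i^\top c_j$, so (6) gives
$$2\,\mathsf E_i[e_j\xi_j]\ge v_{ij}-\mu\|c_j\|^2/m .$$
The other blocks of $\epsilon_i$ are independent of $\xi_j$. Also $\min\{\lambda,\mu\}\ge\tau nK^2$ and $\xi_j^2\le nK^2\zeta_{ij}\|b_j\|^2$. Splitting on the event $\zeta_{ij}>\tau$ and using (2),
$$\mathsf E_i[\xi_j^2D_j]\le8v_{ij}+4\,\mathsf E_i[\xi_j^2\zeta_{ij}/\tau]\le12v_{ij}+4\lambda\|b_j\|^2/m .$$
Now use $e_j^2/D_j\ge2te_j\xi_j-t^2\xi_j^2D_j$ with $t=1/24$. Together with (7) and (11), this yields
$$\sum_{j:\,(i,j)\text{ regular}}v_{ij}\le48\,\mathsf E_i\Delta_i+2F_S/m .$$
By (9), regular pairs contribute at most $98\,\mathsf EF$ to $\mathsf E\|\epsilon_Tb\|^2$.

*The remaining pairs.* Since $\|a_i\|^2/\mu\le(1+\beta)\|w_i\|^2$, at most $(1+\beta)H$ users fail one of the first two regularity conditions. Let $N$ count the pairs with $\|w_i\|\le1$ and $\|a_{ij}\|^2>\lambda$.

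Given $S$, each coordinate of $a_{ij}$ is a sum of independent centered variables. By Rosenthal's inequality its sixth moment is at most $CK^6\|w_i\|^6$. Convexity then gives $\mathsf E[\|a_{ij}\|^6\mid S]\le C(nK^2)^3\|w_i\|^6$. Since $\lambda\ge\alpha mnK^2$, Markov's inequality and Lemma 4 give
$$\mathsf EN\le Cm\cdot\frac{\alpha^5m^3}{(\alpha m)^3}=C\alpha^2m .$$
Each failing user or pair contributes at most $nK^2\|b\|^2\le F_S/(\alpha m)$. By (7), their total contribution is at most
$$\frac{HF+(\beta H+N)\,\theta\|y\|^2}{\alpha m}.$$
The variable $H$ depends only on the split, so it is independent of $F$ and $\beta$. By Lemmas 3 and 4, the mean of this expression is at most $4\,\mathsf EF+C\alpha\theta\|y\|^2$. Applying (8) completes the proof. ■

*Proof of Lemma 2.* For $A\in\{S,T\}$,
$$\|(I-P_A)X_A\|\le\sigma_{r+1}(X)\le\|\epsilon\|,\qquad\|(I-P_A)U_A\|\le2\|\epsilon\|/\sigma.\tag{12}$$
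The second bound follows from the first and $U_A=M_AM^+U$.

Suppose first that $\sigma_{r+1}^2(X)\le\mu/4$. The bound (7) holds for any target vector $z$, so
$$\|QLz\|^2\le\frac\mu4\left(\|b_S(z)\|^2+\|b_T(z)\|^2\right)\le\frac{\mu\theta}{4\lambda}\|z\|^2\le\frac{\|z\|^2}4 .$$
Thus $I-QL$ has an inverse of norm at most $2$, and
$$\Pi_1y-y=(I-QL)^{-1}Q(Ly-y).$$
Take $b$ and $g$ from Lemma 5, and let $h=M^+g$. Since $g$ lies in the column space,
$$(Ly-y)_T=\epsilon_Tb+X_Th-\epsilon_Th.$$
By (12),
$$\|(I-P_T)(Ly-y)_T\|\le\|\epsilon_Tb\|+\sqrt\mu\,\|h\|+\|\epsilon_Th\| .$$
We bound the mean square of the right side over all outcomes. Given $S$, the vector $h$ is independent of $\epsilon_T$, so $\mathsf E\|\epsilon_Th\|^2\le\mu\,\mathsf E\|h\|^2$. Moreover $\mu\|h\|^2\le C_0\theta\|g\|^2$. Lemma 5 gives the required bound on $T$, and symmetry gives it on $S$.

If $\sigma_{r+1}^2(X)>\mu/4$, then $\Pi_1=P$ and $\|\epsilon\|^2=\beta\mu$. By (12), $\|Qy\|^2\le8C_0\beta\theta\|y\|^2$. This contributes at most $C\theta\|y\|^2/m\le C\alpha\theta\|y\|^2$ in expectation. ■

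### D.2. Step 2: Noise Passed by the Projections

Let $P'$ be the counterpart of $P$ for the transposed slices. Both depend on $\epsilon^k$, so we compare them with projections that do not.

**Lemma 6.** *For every $k$, $\mathsf E\|P\epsilon^kP'\|_F^2\le Cm^2\eta$.*

*Proof of Lemma 6.* Let $\bar P_A$ project onto the range of $U_A$, and let $\bar P=\mathrm{diag}(\bar P_S,\bar P_T)$. Let $N_A$ count the eigenvalues of $U_A^\top U_A$ below $1/6$. Given $p$,
$$\mathsf E\|U_S^\top U_S-pI\|_F^2=p(1-p)\sum_i\|u_i\|^4\le\alpha r/4 .$$
Since $p\ge1/3$, we get $\mathsf EN_S\le9\alpha r$, and likewise for $T$.

The other $r-N_A$ eigenvalues correspond to orthonormal vectors $z=U_Aw$ with $\|w\|^2\le6$. By (12), each satisfies $\|(I-P_A)z\|^2\le24\|\epsilon\|^2/\sigma^2$. Hence
$$\|P_A(I-\bar P_A)\|_F^2\le r-\mathrm{tr}(P_A\bar P_A)\le N_A+24r\|\epsilon\|^2/\sigma^2 .$$
Define $\bar P'$ in the same way for the transposed slices. Then
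$$\|P\epsilon^kP'\|_F\le\|\bar P\epsilon^k\bar P'\|_F+\|\epsilon^k\|\left(\|P(I-\bar P)\|_F+\|(I-\bar P')P'\|_F\right).$$
The matrices $\bar P,\bar P'$ and the counts $N_A$ are independent of the noise. The first term therefore has mean square at most $4r^2K^2$. By Lemma 3 and Cauchy-Schwarz, the second has mean square at most $CmK^2r(\alpha+\theta)$. Both are at most $Cm^2\eta$, since $r\le\alpha m$. ■

### D.3. Final Steps

*Proof of Theorem 1.* Decompose the error as
$$\hat M^k-M^k=(\Pi_1-I)M^k\Pi_2^\top+M^k(\Pi_2-I)^\top+\Pi_1\epsilon^k\Pi_2^\top .$$
Apply Lemma 2 to each column of $M^k$, and its transposed version to each row. Since $\|\Pi_2\|\le2$ and $\|M^k\|_F^2\le m^2$, the first two terms have mean square at most $Cm^2(R_1^k+R_2^k+\alpha\theta)$. The last term has Frobenius norm at most $4\|P\epsilon^kP'\|_F$, which Lemma 6 controls. ■

*Proof of Corollary 1.* By (4), $m^2R_1^k$ is the least value of the cost $\sum_j\mathrm{tr}\big(B_j^\top(\Gamma_j+\lambda I)B_j\big)$ subject to $M_{(1)}B=M^k$. The choice $B=M_{(1)}^+M^k$ gives
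$$R_1^k\le\frac{m\rho K^2+\lambda}{\sigma^2}=\frac{\theta\rho}n+C_0\eta+\frac{\theta\tau}m.\tag{13}$$
The same holds for $R_2^k$, which proves the first claim. For (5), note that $\theta\tau/m\le3\theta/m+\theta/n$ and $\theta/m\le\eta$.

For (b), the enlarged tensor satisfies both assumptions, because the model allows slices with identical noise. Its parameters $\alpha,\theta,\lambda$ change by constant factors. Ignoring the copies gives (13) up to a constant. If $\alpha+\theta>1$, this suffices, since $\theta\rho/n\le\theta\le\eta$. Otherwise $\lambda/n\le CmK^2$.

Let $W$ project onto the right singular vectors of $M^k$ whose squared singular values exceed $t$. Its rank is at most $m^2/t$. Reproduce $M^kW$ by putting the weights $W/n$ on each copy. This costs at most $CmK^2\cdot m^2/t$.

Reproduce the remainder from the original slices, with $B=M_{(1)}^+M^k(I-W)$. Its blocks satisfy $\|B_j\|\le\|M_{\cdot j}\|\sqrt t/\sigma^2$. Since $\mathrm{tr}\,\Gamma_j\le mnK^2$, its cost is at most
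$$mK^2\alpha^2t/d+C\lambda m^2/\sigma^2 .$$
The cost of the sum is at most twice the sum of the costs. Taking $t=m\sqrt d/\alpha$ gives $R_1^k\le C(\theta/\sqrt d+\eta+\theta\tau/m)$. The same argument bounds $R_2^k$. ■

## E. Commentary on the Guarantees

**Independent noise.** Bound (5) has no $\delta$, and it replaces $r^2/\gamma^2$ by $r/\gamma$ in the $1/(mn)$ term of (1). Up to a constant, it is at least as strong as (1) for all $K$ and $\gamma$ when $n\le m$, and for all $n$ when $K$ and $1/\gamma$ are bounded.

If $n\gg m$ and either $K$ or $1/\gamma$ diverges, (1) can be smaller for balanced independent noise. We do not claim that $\eta$ has the best dependence on $K$ and $\gamma$. Our algorithm also takes $K$ and $\tau$ as inputs, and costs more to run than slice learning.

**Equal correlations.** The simulations of Farias and Li use $\Sigma_{ij}=v\big((1-t)I+t\mathbf 1\mathbf 1^\top\big)$. With $\bar M$ the average slice, (4) becomes
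$$J_1=\frac{\sum_l(M^l-\bar M)(M^l-\bar M)^\top}{mv(1-t)+\lambda}+\frac{n\bar M\bar M^\top}{mv(1-t+tn)+\lambda}.$$
Correlation reduces the information in the average slice and increases the information in the differences. This is consistent with their observation that correlation is much more damaging when the slices are identical.

**Slice learning does not satisfy Theorem 1.** Let $n$ be even and let every slice be $\mathbf 1\mathbf 1^\top$. Use random signs as noise, with one noise matrix shared by half the slices and independent matrices on the rest. Then $r=K=\gamma=\tau=1$. Uniform weights on the independent half show that Theorem 1 gives SMSE at most $C(1/(mn)+1/m^2)$.

For slice learning, let $u=\mathbf 1/\sqrt m$ and $A=X_{(1)}X_{(1)}^\top$. Let $\phi$ be the angle between $u$ and the leading eigenvector of $A$. Then
$$\|A\|\sin\phi\ge\|(I-uu^\top)Au\|\ge\sqrt m\,\|(I-uu^\top)\epsilon_{(1)}\mathbf 1\|-\|\epsilon_{(1)}\|^2 .$$
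The entries of $\epsilon_{(1)}\mathbf 1$ are independent, identically distributed Rademacher sums with variance at least $mn^2/4$. By Chebyshev's inequality and Lemma 3, the following hold with probability tending to one as $m\to\infty$, uniformly in $n$:
$$\|(I-uu^\top)\epsilon_{(1)}\mathbf 1\|\ge mn/4,\qquad\|\epsilon_{(1)}\|^2\le Cmn,\qquad\|A\|\le Cm^2n.$$
On this event, $\sin^2\phi\ge c/m$ for large $m$. The columns of the slice learning estimate are multiples of the leading eigenvector, so its SMSE is at least $\mathsf E\sin^2\phi\ge c/m$. This exceeds our guarantee by a factor of order $\min\{m,n\}$.

**Unknown learning rate.** Let $\sigma$ be the smaller of the two true $r$th singular values. Run the algorithm with $\sigma$ replaced by the largest power of two not exceeding $\frac23\min_{t=1,2}\sigma_r(X_{(t)})$, and clip the output to $[-1,1]$. Return zero if that minimum vanishes.

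When both noise unfoldings have norm at most $\sigma/2$, the chosen value is one of at most three fixed numbers in $(\sigma/6,\sigma]$. The squared error is then at most the sum of the three corresponding squared errors. Each obeys Theorem 1 with parameters changed by constant factors. By Lemma 3, the remaining event has probability at most $C\theta^2\le C\eta$. Theorem 1 therefore holds without knowledge of $\gamma$.
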